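# Exact convergence rates for the SDE model of least-squares stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential rate at which the diffusion model of least-squares stochastic gradient descent (SGD) reaches equilibrium when its noise is non-degenerate. Let $\gamma$ be the step size, $K$ a bound on the squared norm of the features, and $\mu$ the smallest eigenvalue of their covariance. Schertzer and Pillaud-Vivien proved Wasserstein convergence at rate $\mu(1-2\gamma K)$ for $\gamma K<1/3$. For every $\gamma K<2$, we identify the exact rate, both in Wasserstein distance and in $L^2$ of the invariant measure. Both rates equal the gradient-flow rate $\mu$ when $\gamma K\le 2/3$, and this threshold is sharp for the Wasserstein distance. For $\gamma K<1/3$ we also obtain the Wasserstein rate $\mu$ with explicit constants. The training loss and the population loss are treated together.

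## 1. Introduction

When no predictor fits the data exactly, constant step-size SGD approaches a stationary distribution. A common way to study this relaxation is to replace the algorithm by a stochastic differential equation (SDE) with the same drift and noise covariance [14]. Even for least squares, this diffusion is in general not reversible, and its invariant law $\rho^*$ has heavy tails and no closed form.

Schertzer and Pillaud-Vivien [19, Section 4.2] analysed it by driving two solutions with the same Brownian motion. For the training loss and $\gamma K<1/3$, they proved that the law $\rho_t$ of the solution satisfies
$$W_2(\rho_t,\rho^*)\le e^{-\mu(1-2\gamma K)t}\,W_2(\rho_0,\rho^*).\tag{1}$$
For the population loss, under an ellipticity assumption, they obtained the exponent $\mu(1-c\gamma K)$, where $c$ depends on the data [19, Section 5.2]. They left open the convergence rate in $L^2(\rho^*)$, and asked for a precise estimate of the order at which the moments of $\rho^*$ become infinite.

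**Purpose and contributions.** We replace these exponents by the exact one, under the ellipticity assumption of [19]. This assumption also holds for generic training sets of $n\ge 2d+1$ points in dimension $d$.

Let $\Lambda(p)$ be the growth exponent of the $p$-th moment of the linearised flow, and let $\alpha$ be its positive zero. For all $\gamma K<2$, Theorem 4 shows that the Wasserstein rate is
$$\min\{\mu,\ -\Lambda(2),\ -\Lambda(1+\alpha/2)\},$$
and gives a similar formula in $L^2(\rho^*)$. Both rates equal $\mu$ when $\gamma K\le2/3$. Thus the loss in (1) disappears on a range of step sizes twice as long. Theorem 5 gives the rate $\mu$ with explicit constants on the whole range of (1). We also show that $\alpha$ is the critical moment of $\rho^*$ and bound it on both sides. The polynomial bounds of [19], which describe the transient regime, are not addressed here.

**Further related work.** Synchronous coupling also underlies the contraction results for discrete SGD in [6, 10, 13]. In our notation, the best $W_2$ exponent it can give is $-\Lambda(2)/2$, which is strictly less than $\mu$ (Proposition 2 and Lemma 3).

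Power tails of affine recursions go back to Kesten [12]. They are studied for SGD in [10, 4], and for homogenized SGD in [11], whose bounds on the tail index have a shape similar to (5) below. For noise that is a scalar multiple of the identity and proportional in variance to the loss, the invariant density is explicit, and convergence is studied in [21]. The reversible operator associated with a generalised Cauchy law has a known spectrum [5, 3]. Its gap is set by a linear mode, a quadratic mode or the continuous spectrum. Our $L^2$ formula is a non-reversible counterpart of this trichotomy. We know of no earlier version of the Wasserstein formula.

The proofs borrow several ideas. Moment Lyapunov exponents are developed in [2]. The action of affine maps on higher-order Hölder seminorms is the principle behind Zolotarev's metrics and the contraction method [18]. We also use the comparison of $W_2$ with a negative Sobolev norm [17], the link between gradient bounds and transport [15], and the Bismut–Elworthy–Li integration by parts [7].

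**Organisation of the paper.** Section 2 introduces the problem and Section 3 the diffusion. Section 4 states the results. All proofs are in the Appendix.

## 2. Set-up: least squares with non-degenerate noise

### 2.1. Population and empirical losses

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ satisfy $|X|^2\le K$ almost surely and $\mathbb EY^2<\infty$. Put
$$L(\theta)=\tfrac12\mathbb E(\langle\theta,X\rangle-Y)^2 .$$
The training loss is the case where $(X,Y)$ is uniform on $n$ data points. We assume that $\Sigma=\mathbb E[XX^\top]$ is invertible, with smallest eigenvalue $\mu$ and largest eigenvalue $\lambda$. Let $\theta_*$ minimise $L$, and set $\sigma^2=L(\theta_*)$. The covariance of the stochastic gradient is
$$a(\theta)=\operatorname{Cov}\big[(\langle\theta,X\rangle-Y)X\big].$$

We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ for random vectors, and $\mathbb P_2$ for the laws with finite second moment.

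### 2.2. The noisy setting

Our hypothesis is that of [19, Section 5.2].

**Assumption (E).** We have $\sigma>0$, and there is $c_0>0$ such that $a(\theta)\succeq c_0L(\theta)I$ for all $\theta$.

**Lemma 1.** *If $n\ge2d+1$, then for Lebesgue-almost every training set, $\Sigma$ is invertible and (E) holds.*

## 3. Continuous model of SGD

### 3.1. Affine form of the SDE

The two models of [19] have the form $d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt\gamma\,S(\theta_t)\,dB_t$ with $SS^\top=a$. Replacing $Y$ by $Y-\langle\theta_*,X\rangle$, **we assume from now on that $\theta_*=0$**. Then $2L(\theta)=\langle\theta,\Sigma\theta\rangle+2\sigma^2$, and the generator is
$$\mathcal Lf=-\langle\Sigma\theta,\nabla f\rangle+\tfrac\gamma2\operatorname{tr}(a\nabla^2f).$$

The entries of $XX^\top-\Sigma$ and $YX$ span a finite-dimensional space of centred, square-integrable variables. In an orthonormal basis $(\phi_k)$ of this space, write
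$$XX^\top-\Sigma=\sum_kA_k\phi_k,\qquad -YX=\sum_kg_k\phi_k,\qquad s_k(\theta)=A_k\theta+g_k .$$
The matrices $A_k$ are symmetric, and $a=\sum_ks_ks_k^\top$. Since this square root is Lipschitz, the martingale problem for $\mathcal L$ is well posed [20]. Both models therefore have the same law as the solution of
$$d\theta_t=-\Sigma\theta_t\,dt+\sqrt\gamma\sum_ks_k(\theta_t)\,dB^k_t.\tag{2}$$
This solution is $\theta_t=\Phi_t\theta_0+\zeta_t$, where $\zeta_t$ is the solution started at $0$ and
$$d\Phi_t=-\Sigma\Phi_t\,dt+\sqrt\gamma\sum_kA_k\Phi_t\,dB_t^k,\qquad\Phi_0=I.$$
The matrix $\Phi_t$ is invertible. All moments of $\Phi_t$ and $\zeta_t$ are bounded on bounded time intervals. We denote the semigroup of (2) by $P_t$ and the law of $\theta_t$ by $\rho_t$.

### 3.2. Coupling and moment exponents

The first statement describes the best inequality of the form (1). It does not need (E).

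**Proposition 2.** *If $\gamma K<2$, there is a unique invariant law $\rho^*\in\mathbb P_2$. It is centred, and*
$$\sup_{\rho_0\in\mathbb P_2\setminus\{\rho^*\}}\frac{W_2(\rho_t,\rho^*)}{W_2(\rho_0,\rho^*)}=\max_{|v|=1}\|\Phi_tv\|_2\le e^{-\mu(1-\gamma K/2)t}.\tag{3}$$

For $p\ge0$, define
$$\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbb E\|\Phi_t\|^p,\qquad\text{and set}\qquad\kappa=\max_{|u|=1}\frac{\operatorname{Var}(\langle u,X\rangle^2)}{\mathbb E\langle u,X\rangle^2}.$$

**Lemma 3.** *Assume (E) and $\gamma K<2$. Then $\Lambda$ is well defined and convex. For each $p\ge0$,*
$$\mathbb E|\Phi_tv|^p\asymp e^{t\Lambda(p)}|v|^p\quad\text{uniformly in }t\ge0\text{ and }v\neq0.\tag{4}$$
*Moreover, $-2\mu<\Lambda(2)<-\mu(2-\gamma K)$. The function $\Lambda$ has a unique positive zero $\alpha$, it is negative on $(0,\alpha)$, and*
$$2+\frac{2-\gamma K}{\gamma\kappa}\le\alpha\le1+\frac2{\gamma\kappa}.\tag{5}$$

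In the noiseless case $\sigma=0$, we have $\rho^*=\delta_0$ and $W_2(\rho_t,\rho^*)=\|\Phi_t\theta_0\|_2$, so the coupling loses nothing. The noisy case behaves differently.

## 4. SGD in the noisy case

### 4.1. Invariant measure and convergence

Write $\Pi f=\int f\,d\rho^*$. For $1<p<\alpha$, set
$$\omega(p)=\min\{\mu,\ -\Lambda(p\wedge2),\ -\Lambda(p)\}>0 .$$

**Theorem 4.** *Assume (E) and $0<\gamma K<2$. Let $\rho_0$ have a finite moment of some order larger than $1+\alpha/2$, as Dirac masses and Gaussian laws do.*

**(i) Wasserstein rate.** *For every $r<\omega(1+\alpha/2)$ there is $C$ such that $W_2(\rho_t,\rho^*)\le Ce^{-rt}$ for all $t\ge0$. For Lebesgue-almost every deterministic $\theta_0$,*
$$\lim_{t\to\infty}\frac1t\log W_2(\rho_t,\rho^*)=-\omega(1+\alpha/2).$$

**(ii) Rate in $L^2(\rho^*)$.** *We have*
$$\lim_{t\to\infty}\frac1t\log\|P_t-\Pi\|_{L^2(\rho^*)\to L^2(\rho^*)}=-\omega(\alpha/2).$$

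**(iii) Gradient-flow rate.** *If $\gamma K\le2/3$, both rates equal $\mu$. More precisely, there is $C$ such that for all $t\ge0$,*
$$|e^{-t\Sigma}\mathbb E\theta_0|\le W_2(\rho_t,\rho^*)\le Ce^{-\mu t},\qquad e^{-\mu t}\le\|P_t-\Pi\|_{L^2(\rho^*)\to L^2(\rho^*)}\le Ce^{-\mu t}.$$

**(iv) Sharpness of the threshold.** *Whenever $2/3<\gamma K<2$, there is a training set satisfying (E) whose Wasserstein rate is strictly less than $\mu$.*

By convexity, $\Lambda(1+\alpha/2)\le\Lambda(2)/2$. Hence the rate in (i) is at least the coupling exponent $-\Lambda(2)/2$, and it always exceeds $\mu(1-\gamma K/2)$. By duality, (ii) and (iii) also control the chi-square divergence, since $\chi^2(\rho_t|\rho^*)\le\|P_t-\Pi\|^2\chi^2(\rho_0|\rho^*)$.

Each of the three terms in the Wasserstein rate can be the smallest, as the following examples show. In both, $\Lambda$ is read from (A.2) below, and $b=\gamma\kappa/2$.

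**Example (dimension one).** Here $\Lambda(p)=-\mu p(1-(p-1)b)$ and $\alpha=1+1/b$. The Wasserstein rate is
$$\mu\min\Big\{1,\ \frac{(1+3b)(1-b)}{4b}\Big\}.\tag{6}$$

**Example (isotropic features).** Let $d\ge2$, let $X$ be uniform on the sphere of radius $\sqrt K$, and let $Y$ be an independent random sign. Then $\Lambda(p)=-\mu bp(\alpha-p)$, and $\alpha\to\infty$ as $d\to\infty$ with $\gamma K$ fixed. Once $\alpha\ge6$, the Wasserstein rate is $\mu\min\{1,2-\gamma(K-\mu)\}$. When $\gamma(K-\mu)\ge1$, this is twice the coupling exponent.

**Remark (some non-degeneracy is necessary).** Take the training set $(e_1,0),(e_2,1),(e_2,-1)$ in dimension two, so that $\sigma>0$ and $\mu=1/3$. The second moment of the first coordinate decays exactly as $e^{-(2\mu-2\gamma/9)t}$, and this coordinate vanishes under $\rho^*$. The Wasserstein bound in (iii) therefore fails, however small $\gamma$ is.

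### 4.2. Explicit constants

The constants in Theorem 4 depend on the data, the step size and the initial law, and they are not explicit. On the range of (1), a separate argument gives an explicit bound.

**Theorem 5.** *Assume $\gamma K<1/3$ and $a(\theta)\succeq\nu I$ for all $\theta$, with $\nu>0$. (Under (E), one can take $\nu=c_0\sigma^2$.) If $\|\theta_0\|_4<\infty$, then for all $t\ge0$,*
$$W_2(\rho_t,\rho^*)\le e^{-\mu t}\left[W_2(\rho_0,\rho^*)+\frac{12K\lambda^{3/2}\sqrt\gamma}{\mu(1-3\gamma K)\sqrt\nu}\Big(\|\theta_0\|_4+\sigma\sqrt{3/\mu}\Big)^2\right].$$

Under (E), the bracket cannot be replaced by a constant multiple of $W_2(\rho_0,\rho^*)$. This follows from (3), (4) and $\Lambda(2)>-2\mu$.

### 4.3. Heavy tails and transition densities

Theorem 4 rests on two estimates. In both, we assume (E) and $\gamma K<2$, and we write $w(\theta)=(1+|\theta|^2)^{1/2}$. The first is of Kesten type.

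**Proposition 6.** *The law $\rho^*$ has a smooth density, and $\rho^*(\theta)\asymp w(\theta)^{-d-\alpha}$ on $\mathbb R^d$.*

So $\rho^*$ has a moment of order $p>0$ exactly when $p<\alpha$. By (5), $\alpha\sim2/(\gamma\kappa)$ as $\gamma\to0$.

Call $r$ *admissible for $p$* if $r\le\mu$ and $r<\min\{-\Lambda(p\wedge2),-\Lambda(p)\}$. This condition is open in $p$.

**Proposition 7.** *Let $1<p<\alpha$ and let $r$ be admissible for $p$. The transition law has a smooth density $p_t(\theta,\cdot)$, and there is $C$ such that*
$$\int w(z)^p\,|p_t(\theta,z)-\rho^*(z)|\,dz\le Ce^{-rt}w(\theta)^p\qquad(t>0),\tag{7}$$
$$|p_t(\theta,z)-\rho^*(z)|\le Ce^{-rt}w(\theta)^pw(z)^{-d-p}\qquad(t\ge1).\tag{8}$$

Taking $p=2$ in (7) gives convergence in total variation at rate $\mu\min\{1,2-\gamma K\}$ for every $\rho_0\in\mathbb P_2$.

## 5. Conclusion and Perspectives

For non-degenerate noise, the relaxation rate is the slowest of three rates: those of the mean, the second moment and the tail. For $\gamma K\le2/3$, the mean is the slowest, and the diffusion relaxes as fast as the gradient flow.

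Several questions remain. We have not treated training sets with $d<n\le2d$ for which (E) fails. We do not know the largest value of $\gamma K$ for which the $L^2$ rate always equals $\mu$. Finally, our proofs use the smoothing of the diffusion, so they do not apply directly to the discrete algorithm.

---

## Organization of the Appendix

**A. The model.** We prove Lemma 1 (A.1), Proposition 2 (A.2) and Lemma 3 (A.3).

**B. The noisy case.** After some analytic tools (B.1), we prove Proposition 6 (B.2), Proposition 7 (B.3), Theorem 4 (B.4) and Theorem 5 (B.5).

The positive constants $c,C$ may change from line to line and never depend on $t$.

## Appendix A. The model: proofs of Sections 2 and 3

### A.1. Generic training sets

**Proof of Lemma 1.** In this proof we use the original coordinates. For $((\theta,s),v)\in\mathbb S^d\times\mathbb S^{d-1}$, let
$$Q(\theta,s,v)=\operatorname{Var}\big[(\langle\theta,X\rangle-sY)\langle v,X\rangle\big].$$
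Suppose that $Q$ never vanishes. Then $\Sigma$ is invertible, and compactness and homogeneity give $a(\theta)\succeq c(1+|\theta|^2)I$. Since $\operatorname{tr}a\le2KL\le C(1+|\theta|^2)$, assumption (E) follows.

If $Q$ vanishes somewhere, all $n$ data points lie on a set $\{(x,y):(\langle\theta,x\rangle-sy)\langle v,x\rangle=h\}$. This is a proper algebraic subset of $\mathbb R^{d+1}$, so its dimension is at most $d$. The parameters $(\theta,s,v,h)$ range over a set of dimension $2d$. The exceptional training sets therefore form a semialgebraic set of dimension at most $nd+2d<n(d+1)$, which has measure zero. ∎

### A.2. Synchronous coupling

Throughout the Appendix, set
$$q=\gamma(K-\mu)/2,\qquad b=\gamma\kappa/2 .$$
By orthonormality of the $\phi_k$,
$$\sum_k|A_kv|^2=\mathbb E\big[|X|^2\langle v,X\rangle^2\big]-|\Sigma v|^2\le(K-\mu)\langle v,\Sigma v\rangle,\qquad\sum_k\langle v,A_kv\rangle^2=\operatorname{Var}(\langle v,X\rangle^2).\tag{A.1}$$
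In particular, $b\le q<1$.

Let $\mathcal L_0$ be the generator of $\Phi_tv$. It is obtained from $\mathcal L$ by replacing $a$ with $a_0(\theta)=\sum_kA_k\theta\theta^\top A_k$. With $u=\theta/|\theta|$,
$$\mathcal L_0|\theta|^p=p|\theta|^p\Big[-\langle u,\Sigma u\rangle+\frac\gamma2\sum_k|A_ku|^2+\frac\gamma2(p-2)\sum_k\langle u,A_ku\rangle^2\Big].\tag{A.2}$$
For $p\ge2$, the bracket is at most $-(1-q-(p-2)b)\langle u,\Sigma u\rangle$. Gronwall's lemma gives
$$\|\Phi_tv\|_p\le e^{-\mu(1-q-(p-2)b)t}|v|\qquad\text{if }p\ge2\text{ and }1-q-(p-2)b\ge0.\tag{A.3}$$

**Proof of Proposition 2.** Two solutions driven by the same noise differ by $\Phi_t(\theta_0-\theta_0')$. So $\rho_0\mapsto\rho_t$ is Lipschitz on the complete space $(\mathbb P_2,W_2)$, with constant $\max_{|v|=1}\|\Phi_tv\|_2\le e^{-\mu(1-q)t}$. These contractions commute, so they share a unique fixed point $\rho^*$. It is centred because $\mathbb E\theta_t=e^{-t\Sigma}\mathbb E\theta_0$.

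For the equality in (3), take $\rho_0=\delta_{Rv}$ with $|v|=1$ and let $R\to\infty$. Then $W_2(\rho_t,\rho^*)=R\|\Phi_tv\|_2+O(1)$ and $W_2(\rho_0,\rho^*)=R+O(1)$. ∎

### A.3. Moment exponents

**Proof of Lemma 3.** Assumption (E) gives $a\succeq cw^2I$. By scaling, $a_0(\theta)\succeq c|\theta|^2I$, and so $\kappa>0$.

*Existence.* We follow the method of [2]. Let $d\ge2$. On functions $|\theta|^ph(\theta/|\theta|)$, the operator $\mathcal L_0$ acts on $h$ as a smooth elliptic operator on the sphere. By the Krein–Rutman theorem, such an operator on a compact connected manifold has a smooth positive eigenfunction with a real eigenvalue. For $d=1$, take $h=1$.

We obtain a $p$-homogeneous function $V_p\asymp|\theta|^p$, smooth away from $0$, with $\mathcal L_0V_p=\ell_pV_p$. The process $\Phi_tv$ avoids $0$, and the stochastic integrands in Itô's formula are $O(|\Phi_tv|^p)$. Hence $\mathbb EV_p(\Phi_tv)=e^{\ell_pt}V_p(v)$. This proves (4) with $\Lambda(p)=\ell_p$. Convexity follows from Hölder's inequality.

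*The value at $2$.* By (A.3), $\Lambda(2)\le-2\mu(1-q)<-\mu(2-\gamma K)$. If $\Sigma v=\mu v$ and $|v|=1$, then
$$\mathcal L_0\langle v,\theta\rangle^2=-2\mu\langle v,\theta\rangle^2+\gamma\langle v,a_0(\theta)v\rangle\ge(-2\mu+c\gamma)\langle v,\theta\rangle^2 .$$
Hence $\Lambda(2)>-2\mu$.

*The zero.* Fix $p>1$ and a unit vector $u$ attaining $\kappa$. Put $h_k=(p-1)\sqrt\gamma\langle u,A_ku\rangle$ and $Z_t=\exp(\langle h,B_t\rangle-|h|^2t/2)$. Itô's formula gives $\mathbb E[Z_t\Phi_t]=e^{tH}$, where $H=-\Sigma+\sqrt\gamma\sum_kh_kA_k$ is symmetric. By Hölder's inequality,
$$e^{t\langle u,Hu\rangle}\le\|e^{tH}\|\le(\mathbb E\|\Phi_t\|^p)^{1/p}\exp\Big(\frac{|h|^2t}{2(p-1)}\Big).$$
Therefore $\Lambda(p)/p\ge\langle u,\Sigma u\rangle((p-1)b-1)$, and $\Lambda(1+1/b)\ge0$. On the other hand, (A.3) gives $\Lambda<0$ on $[2,2+(1-q)/b)$. Since $\Lambda$ is convex and $\Lambda(0)=0$, it has exactly one positive zero $\alpha$, it is negative on $(0,\alpha)$, and
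$$2+(1-q)/b\le\alpha\le1+1/b.\tag{A.4}$$
This implies (5). ∎

We record a consequence. For $1\le p<\alpha$ and deterministic $\theta_0$,
$$\sup_{t\ge0}\|\theta_t\|_p\le Cw(\theta_0),\qquad\int w^p\,d\rho^*<\infty.\tag{A.5}$$
Indeed, cut $[0,t]$ at the integers into intervals $[t_{j-1},t_j]$. Writing $\theta\mapsto\Phi_{s,t}\theta+\zeta_{s,t}$ for the flow from time $s$ to time $t$, we have $\zeta_t=\sum_j\Phi_{t_j,t}\zeta_{t_{j-1},t_j}$. The two factors in each term are independent. By (4) and $\Lambda(p)<0$, the $L^p$ norms of these terms are dominated by a geometric series. This gives the first bound, and Fatou's lemma gives the second.

## Appendix B. The noisy case: proofs of Section 4

### B.1. Analytic tools

**Local regularity.** Let $D_z$ be the ball of centre $z$ and radius $w(z)/2$. On this ball $w\asymp w(z)$, because $w$ is 1-Lipschitz. Rescale $D_z$ to the unit ball without changing time. Under (E), the operator $\mathcal L$ and its Lebesgue adjoint $\mathcal L^*$ become uniformly elliptic operators with polynomial coefficients, with all bounds independent of $z$. The classical interior estimates thus take the following form, with constants independent of $z$.

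**(R)** A distributional solution of $\partial_tu=\mathcal Lu$ or $\partial_tu=\mathcal L^*u$ on $(t-1,t+1)\times D_z$ is smooth, and for each $j\ge0$,
$$|\nabla^ju(t,z)|\le C_j\,w(z)^{-d-j}\int_{t-1}^{t+1}\!\int_{D_z}|u|.$$
This combines parabolic hypoellipticity, local boundedness and Schauder estimates [8, 16].

**(H)** A non-negative solution of $\mathcal L^*u=0$ on $D_z$ satisfies $\sup u\le C\inf u$ on the concentric ball of half the radius. This is Harnack's inequality [9, Corollary 8.21].

**Uniform convexity.** For $p\ge2$, the Hessian of $|z|^p$ dominates $p|z|^{p-2}I$. Taylor's formula then gives
$$|z+h|^p\ge|z|^p+p|z|^{p-2}\langle z,h\rangle+c_p|h|^p,\qquad c_p>0.\tag{B.1}$$

**Lemma 8.** *Let $(\pi_s)_{s\in[0,1]}$ be a weakly continuous curve in $\mathbb P_2$, and let $N\ge0$ be integrable on $(0,1)$. Suppose that for every $f\in C_c^\infty$, the map $s\mapsto\int f\,d\pi_s$ is $C^1$ and*
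$$\Big|\frac d{ds}\int f\,d\pi_s\Big|\le N(s)\|\nabla f\|_{L^2(\pi_s)}\qquad(0<s<1).$$
*Then $W_2(\pi_0,\pi_1)\le\int_0^1N$.*

**Proof.** Let $\varphi(s,z)$ be a finite sum of products of test functions on $(0,1)$ and on $\mathbb R^d$. Integration by parts in $s$ and Cauchy–Schwarz give
$$\Big|\iint\partial_s\varphi\,d\pi_s\,ds\Big|\le\Big(\int N\Big)^{1/2}\Big(\iint|\nabla\varphi|^2N(s)\,d\pi_s\,ds\Big)^{1/2}.$$
By the Riesz theorem, there is a field $F$ with $\iint|F|^2N\,d\pi_s\,ds\le\int N$ such that $v_s=N(s)F(s,\cdot)$ solves $\partial_s\pi_s+\operatorname{div}(v_s\pi_s)=0$. For a weakly continuous solution of this equation, $W_2(\pi_0,\pi_1)\le\int_0^1\|v_s\|_{L^2(\pi_s)}ds$ by [1, Theorem 8.3.1]. By Cauchy–Schwarz, the last integral is at most $\int N$. ∎

The next lemma is a Hardy–Poincaré inequality of the type studied in [3]. We include its short proof.

**Lemma 9.** *There is $C$ such that for all $f\in C_c^\infty$,*
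$$\inf_{h\in\mathbb R}\int(f-h)^2w^{-d-\alpha-2}\le C\int|\nabla f|^2w^{-d-\alpha}.$$

**Proof.** Let $m=d+\alpha+2$ and $D=\{w^2\le m\}$. Let $g$ be $f$ minus its average on the ball $D$. Since $\operatorname{div}(\theta w^{-m})=(d-m)w^{-m}+mw^{-m-2}$, integration by parts gives
$$(\alpha+2)\int g^2w^{-m}=m\int g^2w^{-m-2}+2\int g\langle\theta,\nabla g\rangle w^{-m}.$$
We have $mw^{-2}\le1$ outside $D$, and $2|g||\theta||\nabla g|\le g^2+w^2|\nabla g|^2$. Hence
$$\alpha\int g^2w^{-m}\le m\int_Dg^2+\int|\nabla f|^2w^{2-m}.$$
The Poincaré inequality on $D$ finishes the proof. ∎

### B.2. Heavy tails

**Proof of Proposition 6.** Since $\mathcal L^*\rho^*=0$, (R) and (H) show that $\rho^*$ has a smooth positive density.

If $d=1$, this density is proportional to the speed density
$$a(\theta)^{-1}\exp\Big(-\int_0^\theta\frac{2\mu s}{\gamma a(s)}\,ds\Big).$$
As $a(s)=\kappa\mu s^2+O(1+|s|)$, it is comparable to $w^{-2-1/b}=w^{-1-\alpha}$. Assume from now on that $d\ge2$.

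*Step 1: the moment of order $\alpha$ is infinite.* Let $\Theta\sim\rho^*$ be independent of $B$, and suppose that $M=\mathbb E|\Theta|^\alpha<\infty$. Apply (B.1) to $\zeta_t+\Phi_t\Theta$, which has law $\rho^*$. The linear term has mean zero because $\Theta$ is centred. By (4) and $\Lambda(\alpha)=0$,
$$M\ge\mathbb E|\zeta_t|^\alpha+cM.$$
But $\zeta_t$ converges in law to $\rho^*$, so $\liminf_t\mathbb E|\zeta_t|^\alpha\ge M>0$. This is a contradiction.

*Step 2: the mass of shells.* Let $V=V_\alpha$, which is $C^2$ on $\mathbb R^d$ because $\alpha>2$. Since $\mathcal L_0V=0$ and $a-a_0=O(w)$, we have $|\mathcal LV|\le Cw^{\alpha-1}$. Euler's identity $\langle\theta,\nabla V\rangle=\alpha V$ and (E) give $\langle\nabla V,a\nabla V\rangle\asymp V^2$ on $\{V\ge1\}$.

Choose a smooth function $\psi$ with $\psi'=1$ on $[0,1]$, $\psi''<0$ on $(1,2)$, and $\psi=0$ on $[2,\infty)$. For $R\ge1$, invariance applied to $R\psi(V/R)\in C_c^2$ gives
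$$J_R:=\int\psi'(V/R)\,\mathcal LV\,d\rho^*=\frac\gamma{2R}\int|\psi''(V/R)|\,\langle\nabla V,a\nabla V\rangle\,d\rho^*.$$
Consequently,
$$cR\,\rho^*\big(\tfrac54R\le V\le\tfrac74R\big)\le J_R\le CR\,\rho^*(R\le V\le2R).\tag{B.2}$$
Let $J=\int\mathcal LV\,d\rho^*$. By (A.5) with $p=\alpha-1/2$,
$$|J_R-J|\le\int_{V\ge R}|\mathcal LV|\,d\rho^*\le CR^{-1/(2\alpha)}.$$
In particular $J\ge0$. If $J=0$, summing the left side of (B.2) over $R=(7/5)^j$ gives $\int V\,d\rho^*<\infty$, contrary to Step 1. So $J>0$, and $J_R\asymp1$ for large $R$.

*Step 3: pointwise bounds.* Both shells in (B.2) have volume comparable to $R^{d/\alpha}$. They lie in a connected annulus $\{cR^{1/\alpha}\le|\theta|\le CR^{1/\alpha}\}$. A bounded number of applications of (H) shows that all values of the density on this annulus are comparable. By (B.2), they are comparable to $R^{-1-d/\alpha}\asymp|\theta|^{-\alpha-d}$ for large $R$. On bounded sets, the claim follows from positivity and continuity. ∎

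### B.3. Convergence of the transition density

**Proof of Proposition 7.** Let $\mathcal B$ be the Banach space of continuous functions with finite norm $\|f\|_{\mathcal B}=\sup|f|/w^p$. The operators $P_t$, $0\le t\le2$, are uniformly bounded on $\mathcal B$.

Let $m\ge1$ be the integer with $m<p\le m+1$. For $0\le j\le m$, let $\mathcal P_j\subset\mathcal B$ be the polynomials of degree at most $j$. These subspaces are invariant, since $P_tf(\theta)=\mathbb Ef(\Phi_t\theta+\zeta_t)$. We bound $P_t$ on the successive quotients.

*Step 1: polynomials.* On $\mathcal P_j/\mathcal P_{j-1}$, the operator $P_t$ sends a homogeneous polynomial $h$ to $\mathbb Eh(\Phi_t\,\cdot)$. Its norm is at most $Ce^{t\Lambda(j)}$. For $j=1$, the identity $\mathbb E\Phi_t=e^{-t\Sigma}$ gives the bound $Ce^{-\mu t}$.

*Step 2: the quotient $\mathcal B/\mathcal P_m$.* Let $\|f\|_{\mathcal B}\le1$. The function $P_tf$ solves $\partial_tu=\mathcal Lu$ in distributions. This is classical for $f\in C_c^\infty$ and extends by dominated convergence. By (R), the function $g=P_1f$ satisfies $|\nabla^jg|\le C_jw^{p-j}$ for all $j$. It follows that
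$$|\nabla^mg(z+h)-\nabla^mg(z)|\le C|h|^{p-m}\qquad\text{for all }z,h.$$
To see this, use the bound on $\nabla^{m+1}g$ if $|h|\le w(z)/2$. Otherwise $w(z)$ and $w(z+h)$ are at most $3|h|$, and the bound on $\nabla^mg$ suffices.

Taylor's formula at $\zeta_t$ now gives
$$\Big|g(\zeta_t+\Phi_t\theta)-\sum_{j=0}^m\frac1{j!}\nabla^jg(\zeta_t)\big[(\Phi_t\theta)^{\otimes j}\big]\Big|\le C|\Phi_t\theta|^p.$$
The expectation of the sum is a polynomial in $\theta$ of degree at most $m$. By (4), the norm of $P_{t+1}$ on $\mathcal B/\mathcal P_m$ is therefore at most $Ce^{t\Lambda(p)}$.

*Step 3: combining the quotients.* Let $T$ be a bounded operator on a Banach space $E$, with a finite-dimensional invariant subspace $F$. Choosing a closed complement of $F$ makes $T$ block triangular, so
$$\|T^n\|_E\le C\Big(\|T^n\|_F+\|T^n\|_{E/F}+\sum_{i=0}^{n-1}\|T^{n-1-i}\|_F\,\|T^i\|_{E/F}\Big).\tag{B.3}$$
Apply this to $T=P_1$, with $E=\mathcal B/\mathcal P_{j-1}$ and $F=\mathcal P_j/\mathcal P_{j-1}$, for $j=m,\dots,2$. (There is nothing to do if $p\le2$.) By convexity, $\Lambda(j)\le\max\{\Lambda(2),\Lambda(p)\}$ for these $j$. Since $r$ is admissible, there is $r'>r$ with $\|P_n\|_{\mathcal B/\mathcal P_1}\le Ce^{-r'n}$.

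A last application of (B.3), with $j=1$ and $r\le\mu$, gives $\|P_n\|_{\mathcal B/\mathcal P_0}\le Ce^{-rn}$. By (A.5), $I-\Pi$ is bounded on $\mathcal B$. It vanishes on constants, and $P_t-\Pi=(I-\Pi)P_t$. Hence
$$\|P_t-\Pi\|_{\mathcal B\to\mathcal B}\le Ce^{-rt}\qquad(t\ge0).$$

*Step 4: densities.* The transition law solves the forward equation in distributions, so it has a smooth density for $t>0$. The last display gives (7) by duality. Applying (R) with $j=0$ to $p_t(\theta,\cdot)-\rho^*$, and then (7), gives (8). ∎

### B.4. The exact rates

**Proof of Theorem 4.** The upper bounds are immediate for $t\le1$, from (3) and $\|P_t-\Pi\|\le1$. We prove them for $t\ge1$.

**(i) Upper bound.** Let $r$ be admissible for $1+\alpha/2$. This includes every $r<\omega(1+\alpha/2)$. Choose $p\in(1+\alpha/2,\alpha)$ so close to $1+\alpha/2$ that $r$ remains admissible and $\int w^pd\rho_0<\infty$. Integrating (8) against $\rho_0$ gives $|\rho_t-\rho^*|\le Ce^{-rt}w^{-d-p}$. For $f\in C_c^\infty$ and $h\in\mathbb R$, Cauchy–Schwarz yields
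$$\Big|\int f\,d(\rho_t-\rho^*)\Big|\le Ce^{-rt}\Big(\int(f-h)^2w^{-d-\alpha-2}\Big)^{1/2}\Big(\int w^{-d+\alpha+2-2p}\Big)^{1/2}.$$
The last integral is finite because $2p>\alpha+2$. By Lemma 9 and Proposition 6, the left side is at most $Ce^{-rt}\|\nabla f\|_{L^2(\rho^*)}$.

As in [17], consider $\pi_s=(1-s)\rho^*+s\rho_t\ge(1-s)\rho^*$. Lemma 8 with $N(s)=Ce^{-rt}(1-s)^{-1/2}$ gives $W_2(\rho_t,\rho^*)\le Ce^{-rt}$.

**(i) Lower bound.** Comparing means gives $W_2(\rho_t,\rho^*)\ge|e^{-t\Sigma}\mathbb E\theta_0|$. For deterministic $\theta_0$ outside a proper subspace, this is at least $ce^{-\mu t}$.

Now fix $p\in[2,1+\alpha/2)$ and put
$$F_t(\theta)=e^{-t\Lambda(p)}\Big(\mathbb E|\Phi_t\theta+\zeta_t|^p-\int|z|^p\,d\rho^*(z)\Big).$$
We have $\big||z|^p-|z'|^p\big|\le p(|z|^{p-1}+|z'|^{p-1})|z-z'|$ and $2p-2<\alpha$. So Cauchy–Schwarz and (A.5) give
$$e^{t\Lambda(p)}|F_t(\theta_0)|\le C(\theta_0)\,W_2(\rho_t,\rho^*).\tag{B.4}$$

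We show that $F_t$ is rarely small. By (B.1) and (4),
$$F_t(\theta+h)\ge F_t(\theta)+\langle\nabla F_t(\theta),h\rangle+c|h|^p,$$
with $c$ independent of $t$. Suppose that three collinear points, with consecutive distances at least $\ell$, belong to the compact set $\{|F_t|\le\varepsilon\}$. Apply the inequality at the middle point, towards a side on which the linear term is non-negative. This gives $c\ell^p\le2\varepsilon$. Hence the set meets each line in length at most $2(2\varepsilon/c)^{1/p}$. By Fubini's theorem, its volume within any fixed cube is $O(\varepsilon^{1/p})$.

Take $t=n$ and $\varepsilon=n^{-2p}$. By Borel–Cantelli, for almost every $\theta_0$ we have $|F_n(\theta_0)|>n^{-2p}$ for all large $n$. By (3), $t\mapsto W_2(\rho_t,\rho^*)$ is non-increasing. So (B.4) gives
$$\liminf_{t\to\infty}\frac1t\log W_2(\rho_t,\rho^*)\ge\Lambda(p).$$
Use $p=2$ and a sequence $p\uparrow1+\alpha/2$. Together with the bound from the means, this proves (i).

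**(ii) Upper bound.** Let $r$ be admissible for $\alpha/2$. For small $\varepsilon>0$, it is admissible for both exponents $\alpha/2\pm\varepsilon$, which lie in $(1,\alpha)$. By Proposition 6, the map $g\mapsto w^{\alpha/2}g$ is an isomorphism from $L^2(w^{-d}dz)$ onto $L^2(\rho^*)$. Conjugate $P_t-\Pi$ by this map. By (8) for the two exponents, the resulting kernel with respect to $w^{-d}dz$ is bounded in absolute value by
$$Ce^{-rt}\min\Big\{\frac{w(\theta)}{w(z)},\frac{w(z)}{w(\theta)}\Big\}^{\varepsilon}.$$
The shells $\{2^j\le w<2^{j+1}\}$ have uniformly bounded $w^{-d}dz$-measure. The integrals of this kernel in either variable are therefore at most $Ce^{-rt}$. Schur's test gives $\|P_t-\Pi\|\le Ce^{-rt}$.

**(ii) Lower bound.** If $\Sigma v=\mu v$, then $\langle v,\cdot\rangle$ is a centred eigenfunction in $L^2(\rho^*)$. Hence $\|P_t-\Pi\|\ge e^{-\mu t}$.

If $\alpha>4$, quadratic polynomials belong to $L^2(\rho^*)$. The quadratic part of $(P_t-\Pi)|\cdot|^2$ is $\mathbb E|\Phi_t\theta|^2$. Equivalence of norms on quadratic polynomials and (4) give $\|P_t-\Pi\|\ge ce^{t\Lambda(2)}$.

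For the last term, choose a continuous function $\chi\ge0$, supported in $[1,2]$ and not identically zero. For $N\ge1$, let
$$f_N(\theta)=N^{-1/2}|\theta|^{\alpha/2}\chi(N^{-1}\log|\theta|).$$
By Proposition 6, $\|f_N\|_{L^2(\rho^*)}\le C$ and $\Pi f_N\to0$. Use the coordinates $\theta=e^{Ns}u$ with $|u|=1$, and write $U_N=\Phi_tu+e^{-Ns}\zeta_t$. Proposition 6 gives
$$\|P_tf_N\|^2_{L^2(\rho^*)}\ge c\int_1^2\!\int_{\mathbb S^{d-1}}\Big(\mathbb E\big[|U_N|^{\alpha/2}\chi(s+N^{-1}\log|U_N|)\big]\Big)^2du\,ds .$$
As $N\to\infty$, we have $U_N\to\Phi_tu\ne0$. By Fatou's lemma and (4), the lower limit of the right side is at least $ce^{2t\Lambda(\alpha/2)}$. Hence $\|P_t-\Pi\|\ge ce^{t\Lambda(\alpha/2)}$, which completes (ii).

**(iii)** If $\gamma K\le2/3$, then $b\le q<1/3$. Let $\bar p=(1+3b)/(2b)$. By (A.4),
$$2<\alpha/2<1+\alpha/2\le\bar p .$$
Moreover, $1-q-(\bar p-2)b=(1-2q+b)/2>(1+3b)/6$. So (A.3) gives
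$$\Lambda(2)<-\tfrac43\mu,\qquad\Lambda(\bar p)<-\mu\,\frac{(1+3b)^2}{12b}\le-\mu .$$
By convexity, $\Lambda<-\mu$ on $[2,\bar p]$. Thus $r=\mu$ is admissible for both $\alpha/2$ and $1+\alpha/2$, and the bounds proved above give (iii).

**(iv)** Take $d=1$. Let $X=\sqrt K$ with probability $1/N$ and $X=0$ otherwise, and let $Y$ be an independent random sign. This is the empirical law of $2N$ data points. Here $\mu=K/N$, $\kappa=K(1-1/N)$ and $a(\theta)=\mu(\kappa\theta^2+1)$, so (E) holds for $N\ge2$. If $\gamma K>2/3$, then $b>1/3$ for large $N$. The rate (6) is then less than $\mu$, because $4b-(1+3b)(1-b)=(3b-1)(b+1)>0$. ∎

### B.5. Explicit constants

**Proof of Theorem 5.** Put $\delta=1-3\gamma K$, $\beta=\mu(1+\delta)/2$ and $\ell=\sigma\sqrt{3/\mu}$. By (A.3),
$$\|\Phi_tv\|_4\le e^{-\beta t}|v|,\qquad\text{and}\qquad2\beta-\mu=\mu\delta>0.$$
The idea is that second derivatives of $P_tf$ decay at rate $2\beta>\mu$, while first derivatives follow the gradient flow up to a term involving second derivatives.

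*Step 1: moments.* Since $\operatorname{tr}a\le2KL$ and $\gamma K<1/3$,
$$\mathcal L|\theta|^2\le-\mu|\theta|^2+\sigma^2,\qquad\mathcal L|\theta|^4\le-2\mu|\theta|^4+4\sigma^2|\theta|^2 .$$
The first inequality gives $\mathbb E|\theta_s|^2\le|\theta_0|^2+\sigma^2/\mu$ for deterministic $\theta_0$. The second gives $\|\zeta_s\|_4^2\le2\sigma^2/\mu$. With Fatou's lemma, we obtain
$$\sqrt{2\,\mathbb EL(\theta_s)}\le\sqrt\lambda\,(|\theta_0|+\ell),\qquad\|\Theta\|_4\le\ell\quad\text{for }\Theta\sim\rho^*.\tag{B.5}$$

*Step 2: second derivatives.* Let $f\in C_c^\infty$, $u_t=P_tf$ and $G_t=(P_t|\nabla f|^2)^{1/2}$. Since the flow is affine, all spatial derivatives of $u_t$ are bounded, locally uniformly in $t$. By Cauchy–Schwarz, $|\nabla u_t|\le e^{-\beta t}G_t$.

Fix $\tau>0$, a deterministic $\theta_0$ and unit vectors $v,v'$. The processes
$$M_r=\langle\nabla u_{\tau-r}(\theta_r),\Phi_rv\rangle\qquad\text{and}\qquad\nabla^2u_{\tau-r}(\theta_r)[\Phi_rv,\Phi_rv']$$
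are the conditional expectations of their values at $r=\tau$, so they are martingales. Itô's formula gives
$$dM_r=\sqrt\gamma\sum_k\Big(\nabla^2u_{\tau-r}(\theta_r)[\Phi_rv,s_k(\theta_r)]+\langle\nabla u_{\tau-r}(\theta_r),A_k\Phi_rv\rangle\Big)dB_r^k .$$
Set $\xi_k(r)=\langle s_k(\theta_r),a(\theta_r)^{-1}\Phi_rv'\rangle$. Then $\sum_k\xi_ks_k(\theta_r)=\Phi_rv'$ and $\sum_k\xi_k^2\le|\Phi_rv'|^2/\nu$. Following [7], define
$$h(r)=\frac{2\beta e^{2\beta r}}{e^{2\beta\tau}-1},\qquad Z=\gamma^{-1/2}\int_0^\tau h(r)\sum_k\xi_k(r)\,dB_r^k .$$
Since $\int_0^\tau h=1$, the Itô isometry yields
$$\nabla^2u_\tau(\theta_0)[v,v']=\mathbb E[M_\tau Z]-\int_0^\tau h(r)\,\mathbb E\Big\langle\nabla u_{\tau-r}(\theta_r),\sum_k\xi_k(r)A_k\Phi_rv\Big\rangle dr.\tag{B.6}$$

For the first term, we use $\|\int g\,dB\|_4^2\le3\int\|g\|_4^2\,dr$, which follows from Itô's formula for the fourth power and Cauchy–Schwarz. It gives
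$$\|Z\|_4^2\le\frac3{\gamma\nu}\,\frac{2\beta}{e^{2\beta\tau}-1}\le\frac3{\gamma\nu}\,e^{-2\beta\tau}\Big(2\beta+\frac1\tau\Big).$$
By Hölder's inequality, $|\mathbb E[M_\tau Z]|\le G_\tau(\theta_0)\,e^{-\beta\tau}\|Z\|_4$.

For the second term, (A.1) gives $|\sum_k\xi_kA_k\Phi_rv|\le\sqrt{K\lambda/\nu}\,|\Phi_rv||\Phi_rv'|$. Also $\|\nabla u_{\tau-r}(\theta_r)\|_2\le e^{-\beta(\tau-r)}G_\tau(\theta_0)$. So the integral in (B.6) is bounded in absolute value by
$$G_\tau(\theta_0)\sqrt{K\lambda/\nu}\int_0^\tau h(r)\,e^{-\beta(\tau-r)-2\beta r}\,dr\le2\sqrt{K\lambda/\nu}\;e^{-2\beta\tau}G_\tau(\theta_0).$$
Since $\sqrt{6\beta}+2\sqrt{\gamma K\lambda}\le4\sqrt\lambda$, we conclude that
$$\|\nabla^2u_\tau\|_{\mathrm{op}}\le\frac{e^{-2\beta\tau}}{\sqrt{\gamma\nu}}\Big(\sqrt{3/\tau}+4\sqrt\lambda\Big)G_\tau.\tag{B.7}$$

*Step 3: first derivatives.* Differentiating the generator gives
$$\partial_v\mathcal Lu=\mathcal L\partial_vu-\partial_{\Sigma v}u+\gamma\sum_k\nabla^2u[A_kv,s_k].$$
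Let $|v|=1$ and $v_s=e^{-s\Sigma}v$. Applying Itô's formula to $\partial_{v_s}u_{t-s}(\theta_s)$, we get
$$\partial_vu_t(\theta_0)=\mathbb E\,\partial_{v_t}f(\theta_t)+\gamma\int_0^t\mathbb E\sum_k\nabla^2u_{t-s}(\theta_s)[A_kv_s,s_k(\theta_s)]\,ds .$$
By (A.1) and $\operatorname{tr}a\le2KL$,
$$\sum_k|A_kv_s||s_k(\theta_s)|\le K\sqrt\lambda\,e^{-\mu s}\sqrt{2L(\theta_s)}.$$
Insert (B.7), and use Cauchy–Schwarz with $\|G_{t-s}(\theta_s)\|_2=G_t(\theta_0)$ and (B.5). After factoring out $e^{-\mu t}$, the time integral is at most
$$\int_0^\infty e^{-\mu\delta\tau}\big(\sqrt{3/\tau}+4\sqrt\lambda\big)\,d\tau=\sqrt{\frac{3\pi}{\mu\delta}}+\frac{4\sqrt\lambda}{\mu\delta}\le\frac{8\sqrt\lambda}{\mu\delta}.$$
We arrive at
$$|\nabla P_tf(\theta)|\le e^{-\mu t}\big(1+D(|\theta|+\ell)\big)\big(P_t|\nabla f|^2(\theta)\big)^{1/2},\qquad D=\frac{8K\lambda^{3/2}\sqrt\gamma}{\mu\delta\sqrt\nu}.\tag{B.8}$$

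*Step 4: transport.* Let $(U_0,U_1)$ be an optimal coupling of $\rho_0$ and $\rho^*$, independent of $B$. Put $U_s=(1-s)U_0+sU_1$, and let $\pi_s$ be the law of $\Phi_tU_s+\zeta_t$. Then $\pi_0=\rho_t$, $\pi_1=\rho^*$, and
$$\frac d{ds}\int f\,d\pi_s=\mathbb E\langle\nabla P_tf(U_s),U_1-U_0\rangle .$$
Write $m_4=\|U_0\|_4$. By (B.8), (B.5) and Hölder's inequality, Lemma 8 applies with
$$N(s)=e^{-\mu t}\Big[W_2(\rho_0,\rho^*)+D(m_4+\ell)\big((1-s)m_4+(1+s)\ell\big)\Big].$$
Its integral is at most $e^{-\mu t}\big[W_2(\rho_0,\rho^*)+\tfrac32D(m_4+\ell)^2\big]$, which is the stated bound. ∎
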